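\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{The order of the diffusion decides the achievable velocity margin
of a hyperbolic loop under linear time-invariant feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
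\maketitle

\begin{abstract}
We consider a loop of two transport equations with anti-located control and observation, a common uncertain velocity,
and a diffusion term of order $2m$ with known coefficient $\eta$. We ask how large a velocity error the best linear
time-invariant output feedback can tolerate while keeping a prescribed transfer function stability margin. For every
$m\geq2$, this error is asymptotic to $v_m\eta^{1/(2m)}$ as $\eta\to0^+$, with an explicit constant $v_m$ and no
restriction on the order or the gain of the controller. For $m=1$ there is no such limitation: for every small $\eta$,
one controller stabilizes all the velocities in any given interval $[c_-,c_+]\subset(0,\infty)$. The least noise
amplification $\cM_\eta$ of such a controller is doubly exponential, and $\eta\ln\ln\cM_\eta\to(c_+-c_-)/4$.
The difference is caused by right half-plane zeros, which every higher-order diffusion creates at frequencies far above
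those of the unstable modes.
\end{abstract}

\section{Introduction}

A boundary feedback for a hyperbolic system is designed from a model whose characteristic velocities are never known
exactly. Small errors are harmless when the boundary reflections are sufficiently dissipative \cite{BC16}. Under a
condition of this type, filtered feedback laws come with quantitative robustness estimates \cite{MBA26}. When the
reflections are strong, arbitrarily small timing errors can destroy stability \cite{LRW96,AAMD18}. This raises the
question of whether the fragility belongs to the physical system or only to a model without diffusion. The authors of
\cite{AAMD18} expect diffusive effects to give nonzero but poor margins, and they call for a quantitative analysis.

Bastin, Coron and Hayat \cite{BCH22} studied this question on a loop of two transport equations with anti-located sensor
and actuator. They proved that, with a small second-order diffusion, the dead-beat feedback has a stability margin of at
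least $\ln(2)-o(1)$ which survives small velocity errors. A sharp version for a fluid model is given in \cite{BCH25}.
Cerpa and Labra \cite{CL26} obtained the same margin, and the same robustness, with a fourth-order diffusion. This
suggests that the order of the diffusion is immaterial. These theorems, however, concern one controller and do not
estimate the tolerated error. They leave open whether a better controller could make the robustness substantial.

We settle this question for the loop of \cite{BCH22,CL26}, at the level of transfer functions, for diffusions of every
even order $2m$. We allow all linear time-invariant controllers, which may be tuned to the exact value of the diffusion
coefficient $\eta$. The answer does depend on the order. If $m\geq2$, the fragility is intrinsic: the best tolerated
velocity error is asymptotic to $v_m\eta^{1/(2m)}$, and we compute $v_m$. If $m=1$, the same formula holds as long as the
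noise amplification is required to stay bounded. Without this requirement, any compact interval of positive velocities
can be stabilized by one controller, however small $\eta$ is. The price is a noise amplification that is doubly
exponential in $1/\eta$, and we find the exact constant in the inner exponent.

Several ideas used below are classical. Reading simultaneous stabilization as an avoidance problem for meromorphic
functions is explained in \cite{Blo94}. Conformal maps give the optimal gain margin of a rational plant \cite{Tan80}, and
bounds valid for all controllers are known for its delay margin \cite{MM07}. Our optimality proof is a half-plane version
of the winding number test of \cite{HM90}. The construction for $m=1$ follows the high-gain principle for minimum-phase
plants \cite{Kwa82}. The scalings of the characteristic roots and the decoupling of the boundary layers extend those of
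\cite{CL26}. The main new steps are the exact solution of the limit problem and the two arguments that constrain
controllers of arbitrarily large gain, in Subsections~\ref{sec:delay} and~\ref{sec:gain}.

Section~\ref{sec:main} describes the system and states the two theorems. They are proved in Sections~\ref{sec:one}
and~\ref{sec:two}, the first of which begins with a heuristic overview. Section~\ref{sec:conclusion} discusses the scope
of the results. Three auxiliary lemmas are proved in the Appendix.

\section{The control system and main results}\label{sec:main}

Let $m\geq1$ be an integer, $\eta>0$, $c>0$ and $g\geq1$. For $t>0$, $x\in(0,1)$ and $i=1,2$, we consider
\begin{equation}\label{eq:system}
\begin{cases}
\partial_ty_i+c\,\partial_xy_i+(-1)^m\eta\,\partial_x^{2m}y_i=0,\\
y_1(t,0)=g\,y_2(t,1)+U(t),\qquad y_2(t,0)=g\,y_1(t,1),\\
\partial_x^jy_i(t,0)=0\quad(m\leq j\leq2m-2),\qquad \partial_x^jy_i(t,1)=0\quad(m\leq j\leq2m-1),\\
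Y(t)=g\,y_1(t,1).
\end{cases}
\end{equation}
The control is $U$ and the measurement is $Y$. For $g=1$, this is the system of \cite{BCH22} if $m=1$ and that of
\cite{CL26} if $m=2$. The transfer function of one channel is the meromorphic function $f_c(s):=y(1)$, where
\begin{equation}\label{eq:bvp}
\begin{gathered}
sy+cy'+(-1)^m\eta\,y^{(2m)}=0,\qquad y(0)=1,\\
y^{(j)}(0)=0\quad(m\leq j\leq2m-2),\qquad y^{(j)}(1)=0\quad(m\leq j\leq2m-1).
\end{gathered}
\end{equation}
We omit the dependence on $\eta$ from the notation. The transfer function from $U$ to $Y$ is
\[
P_c=\frac{F_c}{1-F_c^2},\qquad F_c:=g f_c .
\]
We fix a required stability margin $\alpha\geq0$ and assume throughout that
\[
A:=\alpha+\ln g>0 .
\]
Thus $\alpha>0$ when $g=1$, while mere stability, $\alpha=0$, is allowed when $g>1$. We write $\Pi:=\{\Re s>-\alpha\}$.

\begin{definition}\label{def:stab}
A \emph{controller} is a function $C$ that is holomorphic and bounded on some right half-plane and real on the real axis.
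It acts by $U(s)=-C(s)Y(s)$. It \emph{stabilizes} an interval $I$ of velocities if, for every $c\in I$, the functions
\[
S_c:=\frac1{1+P_cC},\qquad H_c:=P_cS_c,\qquad K_c:=CS_c
\]
extend to bounded holomorphic functions on $\Pi$. The \emph{least noise amplification} and the \emph{velocity margin} are
\begin{align*}
\cM_\eta(I)&:=\inf\Big\{\sup_{c\in I}\sup_{\Pi}|K_c|:\ C\text{ stabilizes }I\Big\},\qquad\inf\emptyset:=+\infty,\\
\eps_m(\eta)&:=\sup\{\eps\in[0,1):\ \text{some controller stabilizes }[1-\eps,1+\eps]\}.
\end{align*}
\end{definition}

This is the usual notion of internal stability, and $-K_c$ maps measurement noise to the control. The controller may be
unstable or infinite-dimensional. It may depend on $\eta$ and $I$, but not on $c$. Set
\begin{equation}\label{eq:vm}
\varphi(a):=\max_{\psi\in\R}\sum_{n=1}^\infty\frac{\sin(n\psi)}{n\cosh(2na)}\quad(a>0),\qquad
v_m:=\inf_{0<a<A}\frac{\varphi(a)}{(A-a)^{1/(2m)}} .
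\end{equation}
The first Fourier coefficient of the series gives $\varphi(a)\geq\pi/(4\cosh 2a)$, so that $0<v_m<\infty$.

\begin{theorem}[The velocity margin]\label{thm:one}
Let $v>0$ and $I_\eta:=[1-v\eta^{1/(2m)},1+v\eta^{1/(2m)}]$.
\begin{enumerate}[itemsep=1pt]
\item If $m\geq1$ and $v<v_m$, then $\limsup_{\eta\to0^+}\cM_\eta(I_\eta)<\infty$.
\item If $m\geq2$ and $v>v_m$, then for all sufficiently small $\eta$ no controller stabilizes $I_\eta$.
\item If $m=1$ and $v>v_1$, then $\cM_\eta(I_\eta)\to\infty$ as $\eta\to0^+$.
\end{enumerate}
In particular,
\[
\lim_{\eta\to0^+}\eta^{-1/(2m)}\eps_m(\eta)=v_m\qquad\text{for every }m\geq2 .
\]
\end{theorem}

\begin{remark}
The controllers in item 1 are convolutions with finite memory, see \eqref{eq:controller}. The proof of item 2 uses only
that $H_c$ and $K_c$ have no poles in $\Pi$, so it also applies to the spectral notion of stability of \cite{CL26}. Hence,
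for $2\delta<\ln(2)$, the tolerance in \cite[Theorem~2.2]{CL26} is necessarily $O(\eta^{1/4})$, and no change of
controller improves this order.
\end{remark}

Item 2 is false for second-order diffusion.

\begin{theorem}[Second-order diffusion]\label{thm:two}
Let $m=1$ and $I=[c_-,c_+]$ with $0<c_-<c_+$. For every $\eta>0$ such that $4\alpha\eta<c_-^2$, there is a controller,
holomorphic and bounded on $\Pi$, that stabilizes $I$. Moreover,
\begin{equation}\label{eq:loglog}
\lim_{\eta\to0^+}\eta\,\ln\ln\cM_\eta(I)=\frac{c_+-c_-}{4}.
\end{equation}
\end{theorem}

In the proofs, $X\lesssim X'$ means $X=O(X')$, and $X\asymp X'$ means that each is $O$ of the other. Unless stated
otherwise, the constants do not depend on $s$, on $c$, or on $\eta$ small. We set
\[
J(w):=w-\frac1w ,
\]
and note that $J(w)=J(w')$ if and only if $w'=w$ or $w'=-1/w$. Since $1/H_c=C-J(F_c)$, a controller that stabilizes $I$
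extends meromorphically to $\Pi$ and satisfies
\begin{equation}\label{eq:avoid}
C(s)\neq J(F_c(s))\qquad\text{for all }c\in I\text{ and }s\in\Pi\text{ with }F_c(s)\neq0,\infty .
\end{equation}
In the other direction, we have
\begin{equation}\label{eq:Delta}
S_c=\frac{1-F_c^2}{\Delta_c},\qquad H_c=\frac{F_c}{\Delta_c},\qquad \Delta_c:=1-F_c^2+F_cC .
\end{equation}
So if $F_c$ and $C$ are holomorphic and bounded on $\Pi$, it suffices to bound $|\Delta_c|$ from below.

\section{Proof of Theorem \ref{thm:one}}\label{sec:one}

In this section $v$ is fixed and
\[
h:=\eta^{1/(2m)},\qquad T:=\eta^{-1/(2m-1)},\qquad \eps:=vh,\qquad\text{so that }hT\to\infty .
\]
We first describe the argument informally.

\medskip\noindent\emph{Where $v_m$ comes from.} Near the frequency $\xi/h$, a channel acts as a unit delay followed by
a damping factor $e^{-\xi^{2m}}$ and an unknown rotation $e^{i\tau}$, with $|\tau|\leq v|\xi|$. In the variable
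$z=ge^{-s-\xi^{2m}}$, condition \eqref{eq:avoid} says that $C$ avoids the values $J(ze^{i\tau})$ for $|z|<e^a$, where
$a=A-\xi^{2m}$. The best causal choice of $C$ is a conformal map onto an ellipse, and it tolerates exactly
$|\tau|\leq\varphi(a)$. Imposing this for every $\xi$ gives \eqref{eq:vm}.

\medskip\noindent\emph{Why the order matters.} A diffusive channel has no true delay. A controller of very large gain
might therefore cancel the apparent delay at the frequencies of order $1/h$, and escape the limit problem. For $m=1$ this
does happen. For $m\geq2$, the channel has zeros in the right half-plane at distances of order $T$. We will show that
they force the loop to keep a delay bounded away from zero, and that any positive delay is enough.

\medskip\noindent\emph{The plan.} Subsection~\ref{sec:channel} describes $f_c$ at the two scales $1/h$ and $T$.
Subsection~\ref{sec:limit} solves the limit problem, and Subsection~\ref{sec:lower} turns its solution into a controller.
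Subsection~\ref{sec:delay} proves that the delay persists. Subsection~\ref{sec:upper} concludes.

\subsection{The single-channel transfer function}\label{sec:channel}

Stretching $x$ by a factor $N$ turns \eqref{eq:bvp} into the equation $D(d/dx)y=0$ on $(0,N)$, with the same boundary
conditions and with
\[
D(\nu):=(-1)^m\nu^{2m}+\kappa\nu+\zeta .
\]
Then $f_c(s)=y(N)$. The choice $N=T$ gives $(\kappa,\zeta)=(c,s/T)$. The following lemma is proved in
Appendix~\ref{app:bvp}.

\begin{lemma}\label{lem:bvp}
Let $\kappa_0\geq0$, $\Re\zeta_0\geq0$ and $(\kappa_0,\zeta_0)\neq(0,0)$. At this point, $D$ has $m$ ``left'' roots with
$\Re\nu\leq0$ and $m$ ``right'' roots with $\Re\nu>0$. The largest real part $\ell$ of a left root is negative unless
$\zeta_0=0$, in which case the simple root $0$ is the only root on $i\R$. For every $\delta>0$, the following holds on a
neighbourhood of $(\kappa_0,\zeta_0)$ in $\C^2$ for all large $N$.
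\begin{enumerate}[itemsep=1pt]
\item The solution exists, is unique, is holomorphic in $(\kappa,\zeta)$, and $|y(N)|\leq e^{(\ell+\delta)N}$.
\item If only one root $\nu$, counted with multiplicity, has real part $\ell$, then
$y(N)=e^{N\nu(\kappa,\zeta)}\Phi_N(\kappa,\zeta)$, where $\Phi_N$ converges uniformly to a holomorphic function $\Phi$.
\item If in addition $\kappa_0=1$ and all the roots are simple, then $\Phi(1,\zeta_0)\neq0$.
\end{enumerate}
\end{lemma}

\begin{proposition}[Moderate frequencies]\label{prop:moderate}
\leavevmode
\begin{enumerate}[itemsep=1pt]
\item There is $r>0$ such that, for small $\eta$, the function $f_c(s)$ is holomorphic and nonzero for $|s|\leq rT$ and
complex $c$ with $|c-1|\leq r$, and satisfies $|\partial_c\log f_c(s)-s|\leq|s|/2$ there.
\item Let $\sigma>0$. For small $\eta$ and $c\in I_\eta$, the function $f_c$ is holomorphic on $\{\Re s\geq-\sigma\}$.
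Uniformly in these $c$ and $s$, and with $\omega=\Im s$,
\begin{equation}\label{eq:approx}
f_c(s)-\exp\big(-s-(h\omega)^{2m}+i(c-1)\omega\big)\longrightarrow0\qquad\text{as }\eta\to0^+ .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
1. Apply Lemma~\ref{lem:bvp} at $(1,0)$ with $N=T$. We get $f_c(s)=e^{T\nu}\Phi_T(c,s/T)$, where $\nu$ is the root
near $0$. The equation $D(\nu)=0$ gives
\begin{equation}\label{eq:slow}
T\nu=-\frac sc-\frac{(-ihs)^{2m}}{c^{2m+1}}\big(1+O(|s|/T)\big),\qquad
T\partial_c\nu=\frac s{c^2}\big(1+O(|s|/T)\big).
\end{equation}
For $s=0$ the solution is $y\equiv1$, so $\Phi_T(c,0)=1$. By Cauchy's estimates, $\Phi_T-1$ and $\partial_c\Phi_T$ are
$O(|s|/T)$. The claim follows for $r$ small.

2. Let first $|s|\geq rT$. Take $N=(|s|/\eta)^{1/(2m)}\geq r^{1/(2m)}T$. Then $\zeta=s/|s|$, and
$\kappa=c(|s|/T)^{1/(2m)-1}$ is bounded. These parameters lie within $o(1)$ of a compact set on which $\ell<0$. By
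Lemma~\ref{lem:bvp}, $f_c$ is holomorphic there and $|f_c(s)|\leq e^{-\delta N}$ for some $\delta>0$. The exponential in
\eqref{eq:approx} also tends to zero there, because $hT\to\infty$.

Let now $|s|\leq rT$ and $|\Re s|\leq\sigma$. If $h\omega$ stays bounded, \eqref{eq:approx} follows from \eqref{eq:slow}
and $c-1=O(h)$. If $h|\omega|\to\infty$, then $\Re(T\nu)\leq2\sigma-(h\omega)^{2m}/2$ for $r$ small, and both terms tend to
zero. This proves \eqref{eq:approx} on the strip $|\Re s|\leq\sigma$. By the maximum principle,
$|f_c|\leq e^{-\sigma}+o(1)$ for $\Re s\geq\sigma$. Since $\sigma$ can be taken arbitrarily large, the proof is complete.
\end{proof}

We will use the following compactness theorem \cite[Theorem~4.1.9]{Hor83}. Consider a sequence of subharmonic functions
$u_n$ on a domain, uniformly bounded above on compact sets. Either $u_n\to-\infty$ locally uniformly, or a subsequence
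converges in $L^1_{\rm loc}$ to a subharmonic function $u$. In the second case, $\limsup_n\sup_{\mathcal K}u_n\leq
\sup_{\mathcal K}u$ along this subsequence, for every compact set $\mathcal K$.

\begin{proposition}[Large frequencies]\label{prop:large}
Let $m\geq2$. For $\Re\zeta>0$, let $\ell(\zeta)$ be the largest real part of a left root for $\kappa=1$. As
$\eta\to0^+$,
\begin{equation}\label{eq:upperell}
T^{-1}\log\max_{c\in\C,\ |c-1|\leq3\eps}|f_c(T\zeta)|\leq\ell(\zeta)+o(1)
\end{equation}
locally uniformly in $\{\Re\zeta>0\}$, and
\[
u_\eta(\zeta):=T^{-1}\log|f_{1+\eps}(T\zeta)-f_1(T\zeta)|\longrightarrow\ell(\zeta)\qquad\text{in }L^1_{\rm loc}.
\]
The function $\ell$ is subharmonic but not harmonic.
\end{proposition}

\begin{proof}
The function $\ell$ is continuous, so \eqref{eq:upperell} follows from item 1 of Lemma~\ref{lem:bvp}.

\emph{Step 1: convergence.} The roots are simple except for finitely many $\zeta$. Two distinct roots cannot have the
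same real part on an open set of $\zeta$. Otherwise their difference would be a nonzero constant, which would be a period
of the polynomial $D$. Moreover $\partial_\kappa\nu=-\nu/D'(\nu)$ is a nonconstant holomorphic function of $\zeta$. Hence,
for a dense set of $\zeta$, items 2 and 3 of Lemma~\ref{lem:bvp} apply and $\Re\partial_\kappa\nu\neq0$. At such a point,
\[
T^{-1}\log|f_1|\to\ell(\zeta),\qquad \log|f_{1+\eps}/f_1|=\eps T\big(\Re\partial_\kappa\nu+o(1)\big).
\]
Since $\eps\to0$ and $\eps T\to\infty$, we obtain $u_\eta(\zeta)\to\ell(\zeta)$. By the compactness theorem, every sequence
of the $u_\eta$ with $\eta\to0^+$ has a subsequence with a subharmonic limit $u$, and $u\geq\ell$ on a dense set. As $u$ is
upper semicontinuous, $u\geq\ell$ everywhere. By \eqref{eq:upperell}, $u=\ell$.

\emph{Step 2: $\ell$ is not harmonic.} For small $\zeta$, $\ell$ is the real part of the root near $0$, which is real for
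real $\zeta$. If $\ell$ were harmonic, this root would continue to a holomorphic root on the half-plane, with real part
$\ell$ and real on the real axis. Thus $\ell(\zeta)$ would be a root of $D$ for every $\zeta>0$. But as $\zeta\to+\infty$,
all the roots have modulus asymptotic to $\zeta^{1/(2m)}$, whereas
$\ell(\zeta)\sim-\zeta^{1/(2m)}\sin\frac{\pi}{2m}$. This is impossible for $m\geq2$.
\end{proof}

\subsection{The limit problem}\label{sec:limit}

\begin{lemma}[The extremal controller]\label{lem:ellipse}
For $a>0$, let $C_a$ be the conformal map of $\{|z|<e^a\}$ onto the interior of the ellipse $J(\{|w|=e^a\})$, with
$C_a(0)=0$ and $C_a'(0)>0$. It is odd, has real Taylor coefficients, and is holomorphic near the closed disc. Moreover:
\begin{enumerate}[itemsep=1pt]
\item $C_a(z)=J(ze^{i\tau(z)})$ for $|z|=e^a$, where $\tau$ is continuous with range $[-\varphi(a),\varphi(a)]$.
\item $1-e^{2i\tau}z^2+e^{i\tau}zC_a(z)\neq0$ for $|z|<e^a$ and all real $\tau$ with $|\tau|\leq\varphi(a)$.
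\end{enumerate}
\end{lemma}

\begin{proof}
The first assertions follow from the symmetries and the analyticity of the ellipse.

1. Since $w^{2n}+w^{-2n}$ is a polynomial in $J(w)$, the formula
\[
\Theta(J(w)):=J(w)\exp\sum_{n\geq1}\frac{e^{-2na}\,(w^{2n}+w^{-2n})}{2n\cosh(2na)}
\]
defines a holomorphic function $\Theta$ near the closed ellipse. Writing $J(w)=w(1-w^{-2})$ and expanding
$\log(1-w^{-2})$, we find
\[
\Theta\big(J(e^{a+i\psi})\big)=e^{a+i\theta},\qquad\theta=\psi+\sum_{n\geq1}\frac{\sin(2n\psi)}{n\cosh(2na)} .
\]
So $\Theta$ has constant modulus on the ellipse. Its only zero is a simple zero at the origin, with $\Theta'(0)>0$. Hence
$\Theta=C_a^{-1}$, and item 1 holds with $\tau=\psi-\theta$. The angle $\theta$ increases with $\psi$ and equals $\psi$ at
the multiples of $\pi/2$. Therefore $\varphi(a)\leq\pi/2$.

2. Let $\Sigma:=\{e^{i\tau}:|\tau|\leq\varphi(a)\}$ and, for $u\in\C\setminus\{0\}$, consider the even function
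\[
N_u(z):=1-u^2z^2+uzC_a(z)=uz\big(C_a(z)-J(uz)\big).
\]
By item 1, $N_u$ can vanish on $|z|=e^a$ only if $u\in\Sigma$ or $|u|=e^{-2a}$. Its number of zeros in the disc is
therefore constant on the connected set $\{|u|>e^{-2a}\}\setminus\Sigma$. By Rouch\'e's theorem for large $u$, this number
is two.

Let $u_0\in\Sigma$, and write $u_0=e^{i\tau(z_0)}$ with $|z_0|=e^a$. Near $z_0$, the equation $J(u(z)z)=C_a(z)$ defines a
holomorphic function with $u(z_0)=u_0$. It is nonconstant, because $\tau$ is real-analytic and nonconstant. By the open
mapping theorem, there are $z_k\to z_0$ in the open disc with $u(z_k)\notin\Sigma$. The two zeros of $N_{u(z_k)}$ are then
$\pm z_k$, and they tend to the boundary. Since $N_{u_0}(0)=1$, Hurwitz's theorem shows that $N_{u_0}$ has no zero in the
open disc.
\end{proof}

We now show that $C_a$ cannot be improved, even by functions that are not periodic in frequency. Let $a'>0$, let $\cT$ be
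a compact interval of positive length, and put
\[
\Omega:=\{\Re p>-a'\},\qquad Q_\tau(p):=J(e^{-p+i\tau}).
\]
Let $\cA(a',\cT)$ be the set of holomorphic maps $C:\Omega\to\C\cup\{\infty\}$ such that $C(p)\neq Q_\tau(p)$ for all
$p\in\Omega$ and $\tau\in\cT$.

\begin{lemma}[Compactness]\label{lem:compact}
Let $C_n:\Omega\to\C\cup\{\infty\}$ be holomorphic. Suppose that for each $\tau\in\cT$ there are meromorphic functions
$Q_{n,\tau}\to Q_\tau$, locally uniformly, such that $C_n-Q_{n,\tau}$ has no zero in any given compact set for large $n$.
Then a subsequence of $(C_n)$ converges to an element of $\cA(a',\cT)$, locally uniformly in the spherical metric. In
particular, $\cA(a',\cT)$ is compact.
\end{lemma}

\begin{proof}
Near any point, we can choose three values of $\tau$ for which the $Q_\tau$ are pairwise distinct. The cross-ratio of
$C_n$ with the three corresponding $Q_{n,\tau}$ omits $0$, $1$ and $\infty$. By Montel's theorem, a subsequence converges
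to some $C$. If $C=Q_\tau$ at one point, then $C\equiv Q_\tau$ by Hurwitz's theorem. Take $\tau'\in\cT$ with
$\tau'-\tau\notin2\pi\Z$. The functions $Q_\tau$ and $Q_{\tau'}$ agree where $e^{-2p+i(\tau+\tau')}=-1$, and these points
belong to $\Omega$. Hence also $C\equiv Q_{\tau'}$, which is absurd.
\end{proof}

\begin{proposition}[Optimality]\label{prop:obstruction}
Let $0<a<a'$, $\cT=[-\varphi(a),\varphi(a)]$ and $\theta>0$. No $C\in\cA(a',\cT)$ satisfies
$C/Q_0=O(e^{-\theta\Re p})$ as $\Re p\to+\infty$, uniformly in $\Im p$.
\end{proposition}

\begin{proof}
Suppose that such a $C$ exists. We may assume $\theta\leq1$.

\emph{Step 1: bounded logarithms.} The set $\cA(a',\cT)$ is compact and invariant under $p\mapsto p+2\pi i$. Hence
$|C-Q_\tau|$ is bounded from below on every closed vertical strip in $\Omega$, uniformly in $\tau$. The holomorphic
functions
\[
W_\tau:=\frac{C-Q_\tau}{C-Q_0}=1+\frac{Q_0-Q_\tau}{C-Q_0}
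\]
and their reciprocals are therefore bounded on such strips. By Cauchy's estimates, so is $W_\tau'/W_\tau$. Also
$W_\tau\to e^{-i\tau}$ uniformly as $\Re p\to+\infty$. Choose $\log W_\tau$ continuous in $(\tau,p)$ with $\log W_0=0$.
Integrating along horizontal lines, we see that it is bounded on $\cT\times\{\Re p=-a\}$.

\emph{Step 2: comparison with $C_a$.} The function
\[
E(p):=\frac{C(p)-C_a(e^{-p})}{C(p)-Q_0(p)}
\]
is holomorphic and $O(e^{-\theta\Re p})$ on a half-plane slightly larger than $\{\Re p\geq-a\}$. On the line $\Re p=-a$,
Lemma~\ref{lem:ellipse} gives $E(p)=W_{\tau(e^{-p})}(p)$. So $E$ has a bounded continuous logarithm on this line. Since
$E'$ is bounded, the logarithm extends to a bounded holomorphic function on a strip $|\Re p+a|\leq\delta$.

Let $u_x(y):=\log|E(-a+x+iy)|$. Cauchy's theorem for $\log E$ gives
\[
\int_{-R}^R(u_\delta-u_0)\,dy=O(1)\qquad\text{as }R\to\infty .
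\]
On the other hand, $e^{\theta(p+a)}E(p)$ is bounded on $\{\Re p\geq-a\}$. Hence
$u_\delta\leq-\theta\delta+\mathcal P_\delta*u_0$, where $\mathcal P_\delta$ is the Poisson kernel. As $u_0$ is bounded,
the same integral is at most $-2\theta\delta R+o(R)$. This is a contradiction.
\end{proof}

\subsection{The lower bound}\label{sec:lower}

We prove item 1 of Theorem~\ref{thm:one}. Let $v<v_m$.

\medskip\noindent\emph{Step 1: a controller for each frequency.} For $0<a<A$ we have
$(\varphi(a)/v)^{2m}\geq(v_m/v)^{2m}(A-a)$, and $\varphi$ is bounded from below on $(0,A+1]$. So there is $A'>A$ with
\begin{equation}\label{eq:Aprime}
a+(\varphi(a)/v)^{2m}\geq A'\qquad\text{for all }a>0 .
\end{equation}
For $\xi\in\R$ and $|z|<e^{A'}$, put $a=A'-\xi^{2m}$ and
\[
\Gamma(\xi,z):=C_a\big(ze^{-\xi^{2m}}\big)\quad\text{if }a>0,\qquad\Gamma(\xi,z):=0\quad\text{if }a\leq0 .
\]
The function $\Gamma$ is continuous. Where $a>0$, this follows from Carath\'eodory's kernel theorem. As $a\to0^+$, it
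follows from $|\Re C_a|\leq2\sinh a$ and the Borel--Carath\'eodory inequality.

If $a>0$, then $v|\xi|\leq\varphi(a)$ by \eqref{eq:Aprime}, and item 2 of Lemma~\ref{lem:ellipse} applies. If $a\leq0$
and $|z|\leq e^A$, then $|z|e^{-\xi^{2m}}\leq e^{A-A'}<1$. By compactness, there is $d>0$ such that
\begin{equation}\label{eq:d}
|1-F^2+F\,\Gamma(\xi,z)|\geq d\qquad\text{for }F=ze^{-\xi^{2m}+i\tau},\quad|z|\leq e^A,\quad|\tau|\leq v|\xi| .
\end{equation}

\noindent\emph{Step 2: a causal realization.} We have $\Gamma(\xi,0)=0$. The Taylor coefficients of $\Gamma$ in $z$ are
real, even, continuous and compactly supported functions of $\xi$. So, uniformly for $\xi\in\R$ and $|z|\leq e^A$, we can
approximate $\Gamma$ as closely as we wish by a finite sum $\sum_{j=1}^n\hat k_j(\xi)z^j$. Here the
$k_j\in C_c^\infty(\R)$ are real and even, and $\hat k_j(\xi)=\int k_j(x)e^{-ix\xi}dx$. Consider the feedback
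\begin{equation}\label{eq:controller}
U(t)=-\sum_{j=1}^ng^j\int_\R k_j(x)\,Y(t-j-hx)\,dx ,
\end{equation}
which is causal for small $h$. With $z=ge^{-s}$ and $\xi=h\Im s$, its transfer function satisfies
$C(s)=\sum_j\hat k_j(\xi)z^j+o(1)$ uniformly on $\Pi$. By \eqref{eq:approx}, $F_c(s)=ze^{-\xi^{2m}+i\tau}+o(1)$, where
$|\tau|=|(c-1)\Im s|\leq v|\xi|$. If the approximation of $\Gamma$ is close enough, \eqref{eq:d} gives
$|\Delta_c|\geq d/2$ on $\Pi$, for all $c\in I_\eta$ and all small $\eta$. By \eqref{eq:Delta}, the functions $S_c$, $H_c$
and $K_c$ are bounded uniformly in $\eta$. \qed

\subsection{The delay cannot be cancelled when \texorpdfstring{$m\geq2$}{m >= 2}}\label{sec:delay}

We begin with a construction that will also be used for $m=1$. Suppose that $C$ stabilizes $I$, and that $|F_c|\leq1/2$
for $c\in I$ and $\Re s\geq\sigma_0>0$. Fix $c_0\in I$. On this half-plane, the function
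$(1+P_cC)/(1+P_{c_0}C)=1+(P_c-P_{c_0})K_{c_0}$ is holomorphic. So is its reciprocal, as one sees by exchanging $c$ and
$c_0$. We may therefore write
\begin{equation}\label{eq:G}
e^{G_c}=\frac{1+P_cC}{1+P_{c_0}C}=1+(P_c-P_{c_0})K_{c_0},\qquad G_{c_0}=0,
\end{equation}
with $G_c(s)$ continuous in $c$, holomorphic in $s$, and real for real $s$.

Choose $w=w(s)$ with $J(w)=C(s)$ and $|w|\geq1$, where $w=\infty$ at the poles of $C$. Then
$1+P_cC=(1+wF_c)(1-F_c/w)/(1-F_c^2)$. Consequently $F_c+1/w\neq0$, and
\begin{equation}\label{eq:factor}
G_c(s)=\log\big(F_c(s)+1/w\big)+\gamma(s)+O(|F_c(s)|).
\end{equation}
Here the logarithm is continuous in $c$, the term $\gamma(s)$ does not depend on $c$, and the implied constant is
absolute. Thus $\Im G_c$ measures how much the curve $c\mapsto F_c(s)$ winds around one point. The next lemma, proved in
Appendix~\ref{app:winding}, bounds this winding independently of the point, and so independently of the controller.

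\begin{lemma}\label{lem:winding}
Let $\phi$ be holomorphic near $\{|t|\leq3\}$, let $b\notin\phi([0,1])$, and let $t_0\in[0,1]$ satisfy
$\phi(t_0)\neq\phi(0)$. The increment of $\arg(\phi-b)$ along $[0,1]$ is bounded in modulus by an absolute constant times
\[
1+\log\frac{\max_{|t|\leq3}|\phi(t)-\phi(0)|}{|\phi(t_0)-\phi(0)|}.
\]
\end{lemma}

\begin{proposition}[Persistence of the delay]\label{prop:delay}
Let $m\geq2$ and $R>0$. Suppose that, along a sequence $\eta\to0^+$, the intervals $I_\eta$ are stabilized by some
controllers. Then there are $\theta,\rho,\sigma_1,M>0$ such that, along a subsequence,
\[
|(P_{1+\eps}-P_1)K_1(s)|\leq Me^{-\theta\Re s}\qquad\text{for }\sigma_1\leq\Re s\leq\rho T,\quad|\Im s|\leq R/h .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:approx}, we may use \eqref{eq:G} with $\sigma_0=\ln(4g)$ and $c_0=1$. Put $G:=G_{1+\eps}$, so that the
function to be estimated is $e^G-1$. We apply Lemma~\ref{lem:winding} to $\phi(t)=F_{1+\eps t}(s)$ in two regions.

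\medskip\noindent\emph{Step 1: winding for $|s|\leq rT$.} By Proposition~\ref{prop:moderate}, $\phi=\phi(0)e^\chi$ with
$|\chi(t)-\eps st|\leq\eps|st|/2$. Hence $|e^\chi-1|\lesssim\min(1,\eps|s|)e^{5\eps|s|}$ for $|t|\leq3$. At
$t_0=\min(1,1/(\eps|s|))$, we have $|e^\chi-1|\gtrsim\min(1,\eps|s|)$. With \eqref{eq:factor}, this gives
\begin{equation}\label{eq:ImG}
|\Im G(s)|\lesssim1+\eps|s|\qquad\text{for }\Re s\geq\sigma_0,\quad|s|\leq rT .
\end{equation}

\noindent\emph{Step 2: $G=o(T)$ at the scale $T$.} Take now $t_0=1$. By Proposition~\ref{prop:large}, on compact subsets
of $\{\Re\zeta>0\}$,
\[
T^{-1}|\Im G(T\zeta)|\lesssim|\ell(\zeta)-u_\eta(\zeta)|+o(1).
\]
So the harmonic functions $T^{-1}\Im G(T\zeta)$ tend to zero in $L^1_{\rm loc}$, and therefore locally uniformly together
with their gradients.

Choose a disc, relatively compact in $\{\Re\zeta>0\}$, on which $\ell$ is not harmonic. For small $\eta$, the function
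$(f_{1+\eps}-f_1)(T\zeta)$ has a zero in this disc, since otherwise $\ell$ would be a limit of harmonic functions there. At
such a zero $e^G=1$, so $\Re G=0$. The Cauchy--Riemann equations now show that $T^{-1}G(T\zeta)\to0$ locally uniformly.

\medskip\noindent\emph{Step 3: exponential smallness at the scale $T$.} Let
$\tilde u_\eta(\zeta):=T^{-1}\log|e^{G(T\zeta)}-1|$. By Step 2, $\tilde u_\eta\leq o(1)$ locally uniformly. By
\eqref{eq:G}, $e^G-1$ is the product of $f_{1+\eps}-f_1$ and a holomorphic function. Hence $\tilde u_\eta$ is the sum of
$u_\eta$ and a function that is subharmonic or identically $-\infty$.

By the compactness theorem, either $\tilde u_\eta\to-\infty$ locally uniformly, or a subsequence converges to a subharmonic
$\tilde u\leq0$. In the second case $\Delta\tilde u\geq\Delta\ell$, and $\Delta\ell$ is a nonzero positive measure. So
$\tilde u\not\equiv0$, and $\tilde u<0$ everywhere by the maximum principle. In both cases, along a subsequence,
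$\tilde u_\eta$ is eventually bounded above by a negative constant on each compact set.

Put $z:=s-\sigma_0$, $R_0:=rT/2$ and $\Sigma:=[R_0/2,2R_0/3]$. Since $G$ is real on the real axis, there is $\theta_1>0$
such that
\begin{equation}\label{eq:Sigma}
|G|\leq e^{-\theta_1T}\qquad\text{for }z\in\Sigma .
\end{equation}

\noindent\emph{Step 4: from the scale $T$ to bounded real parts.} On the half-disc $\mathcal D:=\{|z|<R_0,\ \Re z>0\}$,
consider the harmonic function
\[
\psi(z):=\Re\Big(z\log\frac{eR_0}{z}\Big)=\Re z\,\log\frac{eR_0}{|z|}+\Im z\,\arg z .
\]
We have $\psi(z)\geq|z|$, because $\cos x+x\sin x\geq1$ for $|x|\leq\pi/2$. By \eqref{eq:ImG}, there is a constant $M_1>0$
such that the subharmonic function $\log|e^{iG}-1|-M_1(1+\eps\psi)$ is nonpositive on $\mathcal D$. By \eqref{eq:Sigma}, it
is at most $-\theta_1T$ on $\Sigma$.

By scaling and Hopf's lemma, the harmonic measure of $\Sigma$ in $\mathcal D\setminus\Sigma$ is $\gtrsim\Re z/T$ for
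$|z|\leq R_0/2$. The maximum principle therefore gives $\theta>0$ such that
\[
\log|e^{iG}-1|\leq M_1(1+\eps\psi(z))-2\theta\Re z\qquad\text{for }z\in\mathcal D,\quad|z|\leq R_0/2 .
\]
If $\Re z\geq1$ and $|\Im z|\leq R/h$, then $\eps\psi(z)\leq\eps\log(eR_0)\Re z+\pi vR/2$, and $\eps\log R_0\to0$. Hence
$|e^{iG}-1|\lesssim e^{-\theta\Re z}$ there. Take a large constant $\sigma'$. On the convex set
\[
\{\Re z\geq\sigma',\ |\Im z|\leq R/h,\ |z|\leq R_0/2\},
\]
the function $G$ is then within $O(e^{-\theta\Re z})$ of one fixed multiple of $2\pi$. This set contains the point
$R_0/2\in\Sigma$, so the multiple is zero. The proposition follows.
\end{proof}

\subsection{The upper bound}\label{sec:upper}

We prove items 2 and 3 of Theorem~\ref{thm:one}. Let $v>v_m$. If the assertion fails, there are a sequence $\eta\to0^+$
and controllers that stabilize $I_\eta$, with $K_1$ uniformly bounded on $\Pi$ in the case $m=1$.

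By \eqref{eq:vm}, we can choose $a\in(0,A)$ and $\xi$ such that
\[
\varphi(a)/v<\xi<(A-a)^{1/(2m)},\qquad v\xi\notin2\pi\Z .
\]
Then $a':=A-\xi^{2m}>a$. Choose $\omega_\eta\in2\pi\Z$ with $h\omega_\eta\to\xi$, and write
\[
s=p+\ln g-\xi^{2m}+i\omega_\eta .
\]
The half-plane $\Pi$ becomes $\{\Re p>-a'\}$. For $\tau\in\cT:=[-\varphi(a),\varphi(a)]$ and small $\eta$, the velocity
$c=1+\tau/\omega_\eta$ belongs to $I_\eta$. By \eqref{eq:approx}, $F_c(s)\to e^{-p+i\tau}$ locally uniformly in $p$. By
\eqref{eq:avoid} and Lemma~\ref{lem:compact}, a subsequence of the controllers converges in the variable $p$ to some
$C\in\cA(a',\cT)$. In particular, $P_1K_1\to C/(C-Q_0)$ for $\Re p>0$. We claim that, for some $\theta>0$,
\begin{equation}\label{eq:claim}
\frac{C}{C-Q_0}=O(e^{-\theta\Re p})\qquad\text{as }\Re p\to+\infty,\text{ uniformly in }\Im p .
\end{equation}

For $m=1$ this holds with $\theta=1$, since $K_1$ is bounded and $P_1\to-1/Q_0$. For $m\geq2$, apply
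Proposition~\ref{prop:delay} with $R=\xi+1$, and write
\[
(P_{1+\eps}-P_1)K_1=(P_{1+\eps}/P_1-1)\,P_1K_1 .
\]
The first factor converges to $Q_0/Q_{v\xi}-1$, which tends to $e^{iv\xi}-1\neq0$ as $\Re p\to+\infty$, uniformly in
$\Im p$. This proves \eqref{eq:claim}.

It follows that $C/Q_0=O(e^{-\theta\Re p})$, in contradiction with Proposition~\ref{prop:obstruction}. The proof of
Theorem~\ref{thm:one} is complete. \qed

\section{Proof of Theorem \ref{thm:two}}\label{sec:two}

Now $m=1$ and $c\in I=[c_-,c_+]$. Two facts drive the proof. The function $f_c$ has no zeros, and at very high
frequencies a change of velocity only multiplies it by a positive number. Put
\[
b:=\frac c{2\eta},\qquad\mu:=\sqrt{b^2+s/\eta},\qquad\beta:=\frac b\mu,\qquad d_c:=\partial_c(b-\mu)=\frac{1-\beta}{2\eta}.
\]
Solving \eqref{eq:bvp}, as in \cite{BCH22}, gives
\begin{equation}\label{eq:explicit}
f_c(s)=\frac{2\mu\,e^{b-\mu}}{\mu+b+(\mu-b)e^{-2\mu}} .
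\end{equation}
The following estimates are proved in Appendix~\ref{app:second}.

\begin{lemma}\label{lem:second}
\leavevmode
\begin{enumerate}[itemsep=1pt]
\item Let $4\alpha\eta<c_-^2$. On $\{\Re s\geq-\alpha\}$, the function $f_c$ is holomorphic, and for some $M_0\geq1$,
\[
|f_c|\asymp e^{\Re(b-\mu)},\qquad|F_c|\leq M_0,\qquad|F_c/F_{c_-}|\geq1/M_0,\qquad\partial_c\log F_c=d_c+O(|\beta|).
\]
Here the constants may depend on $\eta$, but they are uniform as $\eta\to0^+$.
\item Let $\vartheta(x):=\min(x,x^{-1/2})$. There is $\sigma_0>c_+\ln g$ such that, for small $\eta$ and $\Re s\geq\sigma_0$,
\begin{gather*}
|F_c|\leq\tfrac12,\qquad\Re\,\partial_c\log F_c\geq1,\qquad|d_c|\asymp\min(|s|,1/\eta),\\
|\partial_c\log d_c|\lesssim1,\qquad|\Im\,\partial_c\log d_c|\lesssim\vartheta(\eta|s|).
\end{gather*}
\end{enumerate}
\end{lemma}

On $\Pi$ we have $|\mu|^2\geq|s+\alpha|/\eta$ and $\Re\mu\geq|\mu|/\sqrt2$. So, for fixed $\eta$, item 1 shows that
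$F_c\to0$ and $\partial_c\log F_c\to1/(2\eta)$ as $|s|\to\infty$. It also shows that, as $\eta\to0^+$,
\begin{equation}\label{eq:high}
F_c=o(1),\qquad\partial_c\log F_c=\frac1{2\eta}+O(\eta^{1/2})\qquad\text{for }s\in\Pi,\quad|s+\alpha|\geq\eta^{-4}.
\end{equation}

\subsection{Construction of the controller}

Fix $q\in(1,2)$. Choose $\delta\in(0,\frac14)$ so small that $q\pi/2+2\delta<\pi$ and $\sin(q\pi/2+2\delta)>\delta^2$.
Write $z=s+\alpha$. Choose $B$ such that, for $s\in\Pi$ and $|z|\geq B$,
\[
|F_c|\leq\delta,\qquad\Big|\log\frac{F_c}{F_{c_-}}-\frac{c-c_-}{2\eta}\Big|\leq\delta .
\]
By \eqref{eq:high}, we can take $B=\eta^{-4}$ when $\eta$ is small. Set
\[
\Lambda:=\frac{c_+-c_-}{2\eta},\quad L_0:=8M_0(2+M_0^2),\quad B_1:=B(4L_0e^\Lambda)^{1/q},\quad
Z:=\max\Big(\frac{B_1}{\eta\delta},\frac{c_-}{2\eta}\Big),
\]
and define
\[
C(s):=\frac{L_0}{F_{c_-}(s)}\,\Big(1+\frac zB\Big)^{-q}\exp\Big(Z-\sqrt{Z^2+z/\eta}\Big).
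\]
Since $Z\geq c_-/(2\eta)$, we have $\Re\sqrt{Z^2+z/\eta}\geq\Re\mu$ for $c=c_-$. Hence $C$ is holomorphic on $\Pi$, and
$|C|\lesssim e^Z$. The exponent in the last factor has nonpositive real part, and its modulus is at most $\delta$ for
$|z|\leq B_1$. We bound $\Delta_c$ from below in three ranges.
\begin{enumerate}[itemsep=1pt]
\item If $|z|\leq B$, then $|F_cC|\geq L_0/(8M_0)=2+M_0^2$. So $|\Delta_c|\geq1$.
\item If $B\leq|z|\leq B_1$, then $|\arg(F_cC)|\leq q\pi/2+2\delta$. So $|\Delta_c|\geq\sin(q\pi/2+2\delta)-\delta^2$.
\item If $|z|\geq B_1$, then $|F_cC|\leq e^\delta/4$. So $|\Delta_c|\geq1/2$.
\end{enumerate}
By \eqref{eq:Delta}, $C$ stabilizes $I$ and $\cM_\eta(I)\lesssim e^Z$. As $\eta\to0^+$, we have
$\ln Z=\Lambda/q+O(\ln(1/\eta))$. Letting $q\to2$ gives the upper bound in \eqref{eq:loglog}.

\subsection{The lower bound on the noise amplification}\label{sec:gain}

Consider any sequence $\eta\to0^+$, and controllers that stabilize $I$ with $|K_c|\leq M_\eta$ on $\Pi$ for all $c\in I$.
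It suffices to bound $M_\eta$ from below along a subsequence. We use $G_c$ and $w$ from \eqref{eq:G} and
\eqref{eq:factor}. Put $B:=\eta^{-4}$, and fix a small $\delta\in(0,(c_+-c_-)/3)$.

For $\Re s\geq\sigma_0$, Lemma~\ref{lem:second} shows that $|F_c(s)|$ increases with $c$. So there is a unique
$c_*=c_*(s)\in I$ such that $|wF_c|<1$ for $c\in[c_-,c_*)$ and $|wF_c|>1$ for $c\in(c_*,c_+]$. The velocities above $c_*$
are those for which the loop has high gain. We show that almost all velocities have high gain up to the frequency $B$, and
that this gain can then decrease only slowly.

\medskip\noindent\emph{Step 1: the instability forces high gain.} Choose $\omega\in2\pi c_-\Z$ with
$\omega\sim\eta^{-1/4}$, and write $s=c_-(p+\ln g)+i\omega$. Then $\Pi$ becomes $\{\Re p>-a'\}$, with
$a'=\ln g+\alpha/c_->0$. For $\tau\in[0,2\pi]$, define $c\in I$ by $\omega/c=\omega/c_--\tau$. Since
$b-\mu=-s/c+O(\eta|s|^2)$, formula \eqref{eq:explicit} gives $F_c(s)\to e^{-p+i\tau}$ locally uniformly. By
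\eqref{eq:avoid} and Lemma~\ref{lem:compact}, a subsequence of the controllers converges to an element of
$\cA(a',[0,2\pi])$.

For this limit, $|w(p)|\in[1,\infty]$ is continuous. It never equals $e^{\Re p}$, because otherwise $-1/w=e^{-p+i\tau}$
for some $\tau\in[0,2\pi]$, and so $J(w)=Q_\tau(p)$. Thus $|w(p)|>e^{\Re p}$ on the imaginary axis, and by connectedness on
all of $\{\Re p\geq0\}$. We conclude that, for small $\eta$,
\begin{equation}\label{eq:start}
c_*(2\sigma_0+i\omega)=c_- .
\end{equation}

\noindent\emph{Step 2: high gain propagates.} We first claim that, for $\Re s\geq\sigma_0$,
\begin{equation}\label{eq:kink}
G_c=\int_{c_*}^{\max(c,c_*)}d_{c'}\,dc'+\tilde\gamma(s)+r_c(s),\qquad\int_I|r_c(s)|\,dc\lesssim1 ,
\end{equation}
where $\tilde\gamma$ does not depend on $c$. If $w=\infty$, this is immediate from \eqref{eq:factor} and
Lemma~\ref{lem:second}. Otherwise, we may replace $\log(F_c+1/w)$ by $\log(1+wF_c)$ in \eqref{eq:factor}. For $c<c_*$ we
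have $|wF_c|\leq e^{-|c-c_*|}$, and we use the principal logarithm. For $c>c_*$ we have $|wF_c|^{-1}\leq e^{-|c-c_*|}$, and
we write
\[
\log(1+wF_c)=\log(wF_c)+\log\big(1+(wF_c)^{-1}\big),
\]
with the principal value in the last term. Both principal logarithms are $O(1+|\ln|c-c_*||)$. If $c_*$ is interior to $I$,
the two expressions match when $\log(wF_{c_*})$ takes its principal value, which has modulus less than $\pi$. Since
$\partial_c\log F_c=d_c+O(1)$, the claim follows.

Now consider the holomorphic function
\[
X(s):=\frac1{\delta^2d_{c_-}(s)}\int_{c_-}^{c_-+\delta}\big(G_{c+\delta}(s)-G_c(s)\big)\,dc .
\]
Let $\chi(c):=\delta^{-2}\max(\delta-|c-c_--\delta|,0)$, a probability density on $[c_-,c_-+2\delta]$. By \eqref{eq:kink},
\begin{equation}\label{eq:X}
X(s)=\int_{c>c_*(s)}\chi(c)\,\frac{d_c}{d_{c_-}}\,dc+O_\delta\Big(\eta+\frac1{|s|}\Big),
\end{equation}
where only the constants in $O_\delta$ depend on $\delta$. By Lemma~\ref{lem:second}, on the support of $\chi$ the ratio
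$d_c/d_{c_-}$ is $1+O(\delta)$, and its imaginary part is $O(\delta\vartheta(\eta|s|))$. Therefore, wherever $c_*$ lies,
\[
|\Im X(s)|\leq O(\delta\vartheta(\eta|s|))+O_\delta(\eta+1/|s|).
\]
For $\Re s\geq2\sigma_0$, the gradient estimate for harmonic functions on the disc of radius $\Re s/2$ bounds
$\Re s\,|X'(s)|$ by an expression of the same form. Integrate along the horizontal segment from $2\sigma_0+i\omega$ to
$s_1:=2B+i\omega$. Since $\int_0^\infty\vartheta(x)\,dx/x<\infty$, we get
\[
|X(s_1)-X(2\sigma_0+i\omega)|\leq O(\delta)+O_\delta\big((\eta\omega+1/\omega)\ln\omega+\eta\ln B\big)=O(\delta)+o(1).
\]
By \eqref{eq:start} and \eqref{eq:X}, it follows that $X(s_1)=1+O(\delta)+o(1)$. If $\delta$ is small enough, \eqref{eq:X}
then forces $c_*(s_1)<c_-+2\delta$ for small $\eta$.

Put $c_2:=c_-+3\delta$ and $G:=G_{c_+}-G_{c_2}$. At $s_1$ we have $|wF_c|\geq e^\delta$ for $c\geq c_2$. So
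\eqref{eq:factor} and \eqref{eq:high} give
\begin{equation}\label{eq:big}
\Re G(s_1)=\frac{c_+-c_2}{2\eta}+O_\delta(1).
\end{equation}

\noindent\emph{Step 3: $G$ takes values in a strip.} Let $\Re s>B$. By \eqref{eq:high}, the argument of $\partial_cF_c(s)$
varies by $o(1)$ over $I$. After a rotation, the curve $c\mapsto F_c(s)$ is thus a graph with slope $o(1)$. Any point off
this graph is the vertex of a cone of opening $\pi-o(1)$ that the graph avoids. By \eqref{eq:factor},
\begin{equation}\label{eq:strip}
|\Im G|\leq\pi+o(1)\qquad\text{on }\{\Re s>B\}.
\end{equation}
In particular $|\tanh(G/8)|<1$ there.

\medskip\noindent\emph{Step 4: use of the noise bound.} Let $Z:=\ln(1+M_\eta)+c_+/(2\eta)$ and $S:=4\eta Z^2$. For real
$s\geq B+S$ we have $\mu\geq2Z$, and so
\[
|e^{G(s)}-1|=|(P_{c_+}-P_{c_2})K_{c_2}(s)|\lesssim M_\eta e^{c_+/(2\eta)-2Z}\leq e^{-Z}.
\]
As $G(s)$ is real, $|\tanh(G/8)|\leq e^{-Z/2}$ on the ray $[B+S,\infty)$ for small $\eta$. In the half-plane
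$\{\Re s>B\}$ slit along this ray, the harmonic measure of the ray at the point $B+y$, $0<y<S$, equals
$\frac2\pi\arcsin(y/S)$. Hence
\[
|\tanh(G(B+y)/8)|\leq e^{-y/(4\pi\eta Z)} .
\]
Taking $y=4\pi\eta Z$, we find that $|G(s_2)|\leq4$ at $s_2:=B+4\pi\eta Z$.

The hyperbolic distance between $s_1$ and $s_2$ in $\{\Re s>B\}$ is $|\ln(4\pi\eta Z/B)|+o(1)$. By \eqref{eq:strip} and the
Schwarz--Pick lemma, $|G(s_1)-G(s_2)|$ is at most $2+o(1)$ times this distance. With \eqref{eq:big}, we obtain
\[
\frac{c_+-c_--3\delta}{2\eta}\leq(2+o(1))\ln Z+O_\delta(\ln(1/\eta)).
\]
Since $Z=\ln(1+M_\eta)+O(1/\eta)$, this gives $\liminf\eta\ln\ln M_\eta\geq(c_+-c_--3\delta)/4$. Letting $\delta\to0$
completes the proof of Theorem~\ref{thm:two}. \qed

\section{Conclusion}\label{sec:conclusion}

For the loop \eqref{eq:system}, we have determined how much robustness to velocity errors a small diffusion provides.
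With bounded noise amplification, every order gives the threshold $v_m\eta^{1/(2m)}$. Beyond this threshold,
stabilization is impossible for orders four and higher. For order two it remains possible, and on a fixed interval of
velocities its cost is doubly exponential. The dead-beat feedback does not reveal this difference, because the difference
comes from frequencies at which that feedback has almost no effect.

The results have three limitations. Stability is understood at the level of transfer functions, and we do not prove decay
of the full state. The controllers are linear and time-invariant, so adaptive and time-varying feedback laws are not
covered. Finally, the constructions assume that $\eta$ is known and that both channels have the same velocity. The
impossibility statements and the lower bounds on $\cM_\eta$ remain valid, a fortiori, for larger uncertainty sets.

It would be natural to study a diffusion containing both a second-order and a fourth-order term, and to find how small
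the latter must be for the conclusion of Theorem~\ref{thm:two} to survive. Another question is whether nonlinear feedback
can avoid the doubly exponential cost.

\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:bvp}}\label{app:bvp}

If $D(it)=0$ with $t$ real, then $t^{2m}+\Re\zeta_0=0$, so $t=0$ and $\zeta_0=0$. On the connected set of admissible
parameters with $\zeta_0\neq0$, the number of roots on each side of $i\R$ is therefore constant. It equals $m$, as one sees
at $(0,1)$. For $\zeta_0=0$, the root $0$ is simple and moves to the left when $\zeta$ becomes positive. This proves the
statements about the roots.

Write the equation as $\mathbf y'=\mathbf A\mathbf y$ for $\mathbf y=(y,\dots,y^{(2m-1)})$. Let $V_-$ and $V_+$ be the
spectral subspaces of the left and right roots. They depend holomorphically on $(\kappa,\zeta)$ near $(\kappa_0,\zeta_0)$.
Put
\[
\mathbf B_0\mathbf y:=(y,y^{(m)},\dots,y^{(2m-2)}),\qquad\mathbf B_1\mathbf y:=(y^{(m)},\dots,y^{(2m-1)}).
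\]
We claim that $\mathbf B_0|_{V_-}$ and $\mathbf B_1|_{V_+}$ are invertible at $(\kappa_0,\zeta_0)$, and hence nearby. Let
$\mathbf y(0)\in V_-$ with $\mathbf B_0\mathbf y(0)=0$. Then $y$ decays exponentially at $+\infty$, up to a constant if
$\zeta_0=0$. Multiplying the equation by $\bar y$ and integrating by parts gives
\[
\int_0^\infty\big(\Re\zeta_0\,|y|^2+|y^{(m)}|^2\big)\,dx+\frac{\kappa_0}2|y(\infty)|^2=0 .
\]
So $y$ is a bounded polynomial with $y(0)=0$, that is, $y=0$. If $\mathbf y(0)\in V_+$ and $\mathbf B_1\mathbf y(0)=0$, the
same identity holds on $(-\infty,0)$ with the boundary term $\frac{\kappa_0}2|y(0)|^2$, and again $y=0$.

\medskip\noindent 1. Write $\mathbf y(x)=e^{x\mathbf A}\mathbf y_-+e^{(x-N)\mathbf A}\mathbf y_+$ with
$\mathbf y_\pm\in V_\pm$, and let $e_1:=(1,0,\dots,0)$. The boundary conditions become
\[
\mathbf y_+=-(\mathbf B_1|_{V_+})^{-1}\mathbf B_1e^{N\mathbf A}\mathbf y_-,\qquad
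\mathbf B_0(\mathbf y_-+e^{-N\mathbf A}\mathbf y_+)=e_1 .
\]
The two groups of roots are separated by a vertical strip, so
$\|e^{-N\mathbf A}|_{V_+}\|\,\|e^{N\mathbf A}|_{V_-}\|\to0$ uniformly on a neighbourhood. For large $N$, the system thus has
a unique solution, holomorphic in $(\kappa,\zeta)$, and $\mathbf y_-=(\mathbf B_0|_{V_-})^{-1}e_1+o(1)$. We have
$y(N)=\mathcal L(e^{N\mathbf A}\mathbf y_-)$, where $\mathcal L(\mathbf x)$ is the first component of
$\mathbf x-(\mathbf B_1|_{V_+})^{-1}\mathbf B_1\mathbf x$. The bound on $y(N)$ follows.

\medskip\noindent 2. Let $\mathbf P$ be the spectral projection of $\nu$. Then
$e^{N\mathbf A}|_{V_-}=e^{N\nu}(\mathbf P+o(1))$, which gives the claim with
$\Phi=\mathcal L(\mathbf P(\mathbf B_0|_{V_-})^{-1}e_1)$.

\medskip\noindent 3. If $\zeta_0=0$, then $y\equiv1$ and $\Phi=1$. Let $\zeta_0\neq0$, so that all the roots are nonzero.
The vector $\mathbf P(\mathbf B_0|_{V_-})^{-1}e_1$ is nonzero. Otherwise, a nonzero combination of $m-1$ distinct
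exponentials would have vanishing derivatives of orders $m,\dots,2m-2$ at $0$, contradicting the invertibility of a
Vandermonde matrix.

It remains to show that $\mathcal L$ does not vanish on the eigenvector of $\nu$. Let $q$ be the monic polynomial whose
$m+1$ roots $\lambda$ are $\nu$ and the right roots. The combinations $\sum y_\lambda e^{\lambda x}$ annihilated by
$\mathbf B_1$ at $0$ are those with $y_\lambda$ proportional to $\lambda^{-m}/q'(\lambda)$. We must show that these numbers
have a nonzero sum. The polynomial $\tilde q:=D/q$ has degree $m-1$, and $D(t)=t+\zeta_0+O(t^{2m})$. Applying the residue
theorem twice,
\[
\sum_\lambda\frac{\lambda^{-m}}{q'(\lambda)}=-\operatorname*{Res}_{t=0}\frac{\tilde q(t)}{t^mD(t)}
=-\operatorname*{Res}_{t=0}\frac{\tilde q(t)}{t^m(t+\zeta_0)}=\frac{\tilde q(-\zeta_0)}{(-\zeta_0)^m}.
\]
This is nonzero, because $D(-\zeta_0)=(-1)^m\zeta_0^{2m}\neq0$.

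\section{Proof of Lemma \ref{lem:winding}}\label{app:winding}

We follow Backlund's classical method, see \cite[Section~9.4]{Tit86}. Normalize so that $\phi(0)=0$ and
$\max_{|t|\leq3}|\phi|=1$. If $|b|\geq2$, the increment is less than $\pi$ in modulus. Otherwise, choose $t_1\in\{0,t_0\}$
with $|\phi(t_1)-b|\geq|\phi(t_0)|/2$, and rotate so that $\phi(t_1)-b>0$. The holomorphic function
$\frac12\big(\phi(t)-b+\overline{\phi(\bar t)-b}\big)$ equals $\Re(\phi-b)$ on the real axis and is bounded by $3$ for
$|t-t_1|\leq2$. By Jensen's formula, it has $n\leq\log_2(6/|\phi(t_0)|)$ zeros in $|t-t_1|\leq1$. These zeros cut $[0,1]$
into at most $n+1$ intervals, and on each of them the argument changes by at most $\pi$.

\section{Proof of Lemma \ref{lem:second}}\label{app:second}

1. We have $|\arg\mu|<\pi/4$ and $|\mu|\geq\Re\mu\geq\mu_0:=\sqrt{b^2-\alpha/\eta}>0$. Moreover $|\mu-b|\leq|\mu+b|$ and
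$|\mu|\leq|\mu+b|\leq(1+b/\mu_0)|\mu|$. So \eqref{eq:explicit} gives $|f_c|\asymp e^{\Re(b-\mu)}$. The bounds involving
$M_0$ follow from
\[
\Re(b-\mu)\leq b-\mu_0\leq\frac{2\alpha}c,\qquad\Re d_c\geq-\frac{b-\mu_0}{2\eta\mu_0},
\]
where $\eta\mu_0\to c/2$ as $\eta\to0^+$. Finally, differentiating \eqref{eq:explicit} gives
\[
\partial_c\log f_c=d_c-\frac{\beta(1-\beta)}c+O\big(\eta^{-1}e^{-2\Re\mu}\big),
\]
and the last term is $O(1/(\eta|\mu|))=O(|\beta|)$.

\medskip\noindent 2. Put $x:=4\eta s/c^2$, so that $\beta=(1+x)^{-1/2}$ and $|\beta|\leq1$. We have
\[
|1-\beta|\asymp\min(|x|,1),\qquad\Re(1-\beta)\geq1-(1+\Re x)^{-1/2}\gtrsim\min(\Re x,1).
\]
This gives the size of $d_c$. With item 1, it also gives $\Re\,\partial_c\log F_c\geq1$ for $\sigma_0$ large and $\eta$
small. Next, $\Re(b-\mu)\leq b-\sqrt{b^2+\sigma_0/\eta}\to-\sigma_0/c$, so that $|F_c|\leq\frac12$ for $\sigma_0$ large. The
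last two estimates follow from $\partial_c\log d_c=-\beta(1+\beta)/c$ and
$|\Im\beta|\leq\min(|1-\beta|,|\beta|)\lesssim\vartheta(\eta|s|)$.

\end{document}
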